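# Optimal Variance of Mixture Importance Sampling for the Economic Capital of Light-Tailed Sums

Claude

*Autonomous unpublished manuscript*

Economic capital (EC) is an extreme quantile of a loss minus its mean. Li, Kaplan, and Nakayama analyze EC estimators when the loss is a sum of $m$ i.i.d. light-tailed variables satisfying a smoothness condition and the quantile level is $1-e^{-\beta m}$. They obtain asymptotic variance of order $m$ for measure-specific importance sampling and, when the mean is nonzero, of order $m^2$ for a defensive mixture. Under the same assumptions, we determine how far these orders can be lowered by samplers built from arbitrary product measures.

Over all mixtures of at most $K\ge2$ product measures, and all choices of the origin from which loss is measured, the least variance is asymptotic to an explicit constant times $m^{5/6}$, provided $\ln K=o(m^{5/6}/\ln m)$. Two exponential twists attain it. For sub-Gaussian summands, the exact order is $\min(m^{5/6},m^{5/4}/\sqrt{\ln K})$ whenever $\ln K\le m^\gamma$ with $\gamma<1$. For linear combinations of $2\le K=o(m)$ separate samples from product measures, with signed weights and the sampling densities as control variates, the optimal order is $\sqrt m$. It becomes $m/\sqrt K$ when the median replaces the mean.

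*Key words:* economic capital, importance sampling, defensive mixture, control variates, lower bounds.

## 1. Introduction

A bank treats the expected loss on its credit portfolio as a cost of doing business and holds capital against losses beyond it. If the loss $Y$ has mean $\mu$ and $p$-quantile $\xi$, with $p$ near 1, this *economic capital* is $\eta=\xi-\mu$. Estimating it by Monte Carlo involves a conflict. *Importance sampling* (IS) must move the observations into the tail to estimate $\xi$, and doing so spoils the estimate of $\mu$.

Li et al. (2024) study this conflict when $Y$ is a sum of $m$ i.i.d. variables and $p=1-e^{-\beta m}$, a regime due to Glynn (1996). Their estimators use the original distribution and one exponential twist. Either distribution alone gives exponentially growing variance. *IS with a defensive mixture* (ISDM), due to Hesterberg (1995), samples from a mixture of the two. *Measure-specific IS* (MSIS) uses one for the quantile and the other for the mean, and it beats ISDM when $\mu\neq0$. Under a further condition, an optimally weighted *double estimator* (DE) gains essentially nothing over MSIS.

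Those comparisons fix the sampling distributions. We instead optimize over all *product measures*, under which the summands are independent with arbitrary, possibly different, laws. We also use a freedom peculiar to EC: subtracting a constant $a$ from the loss leaves $\eta$ unchanged but alters its IS estimator. We call $a$ the *origin*. Table 1 lists the resulting orders of the asymptotic variance and the relative error (RE).

**Table 1. Orders as $m\to\infty$ under Assumption 1. Rows marked † are from Li et al. (2024). The other rows have $K\ge2$ and matching upper and lower bounds, including the constants.**

| Method | Restrictions | Variance | RE |
|---|---|---|---|
| ISDM, fixed weight † | $\mu\ne0$ | $m^2$ | $1$ |
| Best $K$-component mixture, origin 0 | $\mu\ne0$, $\ln K=o(m)$ | $m^{5/4}$ | $m^{-3/8}$ |
| MSIS † | none | $m$ | $m^{-1/2}$ |
| Best $K$-component mixture and origin | $\ln K=o(m^{5/6}/\ln m)$ | $m^{5/6}$ | $m^{-7/12}$ |
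| Best linear combination of $K$ samples | $K=o(m)$ | $m^{1/2}$ | $m^{-3/4}$ |

Our main contribution is Theorem 1, on mixtures. With origin 0 and $\mu\ne0$, no mixture of subexponentially many product measures matches MSIS. Moving the origin reverses the ranking. Two components are then asymptotically optimal, and more are useless until their number is enormous: for sub-Gaussian summands, the order improves only when $\ln K$ exceeds the scale $m^{5/6}$. The obstruction is that the ideal sampler for the mean makes the summands slightly negatively correlated, which a mixture can imitate only with very many components. Theorem 2 extends the DE to $K$ samples. It also covers the median-based EC proposed in the concluding remarks of Li et al. (2024).

Among related work, Bucklew et al. (1990) establish the optimality of exponential twisting on the exponential scale, which does not distinguish the rows of Table 1. Blanchet et al. (2009) discuss the known $\sqrt m$ growth of the twisted tail estimator's relative variance and remove it by state-dependent sampling. Li et al. (2026) improve on twisting in Gaussian small-noise problems, and Beh and Morio (2026) characterize unrestricted optimal densities for several expectations. Veach and Guibas (1995) and Owen and Zhou (2000) develop ways to combine given samplers, and He and Owen (2014) optimize their weights. We know of no earlier bounds for EC that hold over all choices of the component samplers.

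Section 2 sets out the model. Sections 3 and 4 state the results for mixtures and for separate samples, and Section 5 discusses their limits. The appendices contain all proofs.

## 2. Mathematical Framework

Let $Y=X_1+\dots+X_m$, where the $X_j$ are i.i.d. with law $G_0$, mean $\mu_0$, variance $\sigma_0^2>0$, and cumulant generating function $Q_0$. Put $G=G_0^{\otimes m}$, $\mu=m\mu_0$, and $S=Y-\mu$. Let $p=1-e^{-\beta m}$ for fixed $\beta>0$. We adopt the conditions of Li et al. (2024).

**Assumption 1.** *The function $Q_0$ is finite near 0. For some integer $q\ge1$, the $q$th power of the characteristic function of $G_0$ is absolutely integrable. Some $\theta_\star>0$ in the interior of the domain of $Q_0$ satisfies $\theta_\star Q_0'(\theta_\star)-Q_0(\theta_\star)=\beta$.*

For $m\ge q$, the loss has a continuous density $f$. Lemma 1 of Li et al. (2024) gives

$$\xi=mQ_0'(\theta_\star)+o(\sqrt m),\qquad \eta=\Theta(m).\tag{1}$$

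The RE of an estimator is its asymptotic standard deviation divided by $\eta$.

For a measure $H$, we write $H(g)=\int g\,dH$, and $gH$ is the measure with density $g$ relative to $H$. The $j$th marginal is $H^{(j)}$, and $\|H\|$ is the total variation norm. The *exponential twist* $G_\theta$ is the product measure with $L_\theta=dG/dG_\theta=e^{mQ_0(\theta)-\theta Y}$. Set $G_\star=G_{\theta_\star}$, $L_\star=L_{\theta_\star}$, $\sigma_\star^2=Q_0''(\theta_\star)$, and

$$h=\frac{I(Y>\xi)}{f(\xi)},\qquad b=G(h),\qquad \kappa^2=\frac{\sigma_\star}{\theta_\star}\sqrt{\frac{\pi m}{2}},$$

where $I(\cdot)$ is an indicator. Lemma 1 below shows that $\kappa^2$ is, to first order, the asymptotic variance of the twisted quantile estimator. The number $K$ may depend on $m$, and $\sim$ means that a ratio tends to 1 as $m\to\infty$.

## 3. Importance Sampling with a Mixture

Let $H=\sum_{k=1}^K\alpha_kH_k$ be a mixture of product probability measures with $G\ll H$, and let $L=dG/dH$. Draw $n$ independent observations from $H$. Let $\widehat\xi_n$ be the $p$-quantile obtained by inverting $y\mapsto1-n^{-1}\sum_iI(Y_i>y)L_i$. The IS estimator of EC, applied to the loss $Y-a$, is

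$$\widehat\eta_n=\widehat\xi_n-a-\frac1n\sum_{i=1}^n(Y_i-a)L_i .$$

By Theorem 2 of Li et al. (2024), $\sqrt n(\widehat\eta_n-\eta)\Rightarrow N(0,\zeta^2)$ as $n\to\infty$, where

$$\zeta^2=\operatorname{Var}_H[(h-A-S)L],\qquad A=\mu-a.\tag{2}$$

That theorem requires $(Y-a)L$ to have finite variance and $I(Y>\xi-\epsilon)L^{2+\epsilon}$ to be $H$-integrable for some $\epsilon>0$. All our constructions meet these conditions. The ratio and regression estimators of Hesterberg (1995) also lead to variances of the form (2), for particular values of $a$.

Let $W_m(K)$ be the infimum of (2) over all such mixtures and all $a\in\mathbb R$. Let $W_m^0(K)$ be the infimum with $a=0$. Call $G_0$ *sub-Gaussian* if $G_0(e^{cx^2})<\infty$ for some $c>0$. Put $\Lambda=\ln K$ in that case, and $\Lambda=\ln K\cdot\ln m$ otherwise.

**Theorem 1.** *Under Assumption 1, the following hold as $m\to\infty$.*

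*(i) A single product measure gives exponential variance: $\liminf m^{-1}\ln W_m(1)>0$.*

*(ii) If $\mu_0\ne0$, $K\ge2$, and $\ln K=o(m)$, then*

$$W_m^0(K)\sim2|\mu_0|\kappa m=\Theta(m^{5/4}).$$

*The defensive mixture $\delta G_\star+(1-\delta)G$ with $\delta=\kappa/|\mu|$ attains this asymptotically.*

*(iii) If $K\ge2$ and $\Lambda=o(m^{5/6})$, then*

$$W_m(K)\sim3\left(\frac{\sigma_0^4\kappa^2m^2}{2}\right)^{1/3}=3\left(\frac{\sigma_0^4\sigma_\star}{\theta_\star}\sqrt{\frac\pi8}\right)^{1/3}m^{5/6}.\tag{3}$$

*This is attained asymptotically by*

$$A=\left(\frac{\sigma_0^4m^2}{2\kappa}\right)^{1/3},\qquad a=\mu-A,\qquad H=\frac\kappa A\,G_\star+\Big(1-\frac\kappa A\Big)G_{1/A}.\tag{4}$$

*(iv) If $K\ge2$ and $\ln K\le m^\gamma$ for a fixed $\gamma<1$, then*

$$W_m(K)=O\Big(\min\Big\{m^{5/6},\frac{m^{5/4}}{\sqrt{\ln K}}\Big\}\Big),\qquad W_m(K)=\Omega\Big(\min\Big\{m^{5/6},\frac{m^{5/4}}{\sqrt\Lambda}\Big\}\Big).$$

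*The two orders coincide for sub-Gaussian $G_0$.*

We sketch the proof, which is in Appendix B. A mixture that places mass $\delta$ in the tail incurs variance at least about $\kappa^2/\delta+A^2\delta\ge2\kappa|A|$ there. This favors an origin near the mean.

In the center of the distribution, the ideal sampler is approximately $(1+S/A)G$. Under it, distinct summands have covariance $-\sigma_0^4/A^2$. A twist reproduces its mean but not this covariance, and the mismatch costs $\sigma_0^4m^2/(2A^2)$. We show that every mixture with $\Lambda=o(m^2/A^2)$ pays at least this much. Minimizing the total

$$2\kappa|A|+\frac{\sigma_0^4m^2}{2A^2}\tag{5}$$

gives (3). Conversely, $\exp(O(m^2/A^2))$ components suffice to remove the second term, which leads to part (iv).

## 4. Methods that Combine Several Samples

The term $A^2\delta$ arises because the component is chosen at random. MSIS and DE avoid it by fixing the size of each sample, so we next consider a general class of estimators of that kind.

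Let $\psi=h-S$. For the median-based capital $\eta'=\xi-\mu'$, where $\mu'$ is the median of $Y$, let $\psi'=h-I(Y>\mu')/f(\mu')$. Up to additive constants, these are the influence functions of $\eta$ and $\eta'$.

A *$K$-sample design* for $\psi$ consists of product probability measures $H_1,\dots,H_K$, positive fractions $\delta_k$ summing to 1, and functions $u_k\in L^2(H_k)$ such that

$$\sum_{k=1}^Ku_kH_k-\psi G\in\operatorname{span}\{G,H_1,\dots,H_K\}.\tag{6}$$

It describes an estimator based on independent samples of sizes $\delta_kn$ from the $H_k$. Up to $o_p(n^{-1/2})$, the estimator's error is the sum of the centered sample averages of the $u_k$. Its asymptotic variance is therefore

$$\zeta^2=\sum_k\operatorname{Var}_{H_k}[u_k]/\delta_k.$$

Condition (6) covers MSIS and DE. It also allows weights that depend on the observation and take either sign, any origin, and the component-density control variates of Owen and Zhou (2000) with coefficients of any size. Let $V_m(K)$ and $V_m'(K)$ be the infima of $\zeta^2$ over designs for $\psi$ and $\psi'$, respectively.

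**Theorem 2.** *Under Assumption 1, the following hold as $m\to\infty$.*

*(i) If $2\le K=o(m)$, then $V_m(K)\sim\kappa^2$. This is attained asymptotically by estimating $\xi$ from $G_\star$ and spending a fraction $1/\kappa$ of the sample on estimating $\mu$ from $G_{1/m}$ with origin $\mu-m$.*

*(ii) There is $c>0$ such that $V_m'(K)=\Theta(m/\sqrt K)$, uniformly for $2\le K\le cm$.*

Thus, once MSIS is retuned, no design with $o(m)$ samplers improves even its leading constant. For the median-based EC, no bounded number of samplers improves on variance of order $m$.

The proof, in Appendix C, shows that a signed combination of $K$ product measures cannot resolve features of $Y$ much finer than $\sqrt{m/K}$. Erdélyi (2006) proves inequalities of a similar kind for shifted Gaussians on the line. Our argument eliminates one component per block of coordinates, an idea familiar from the identification of mixtures (see Gordon et al. 2023).

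## 5. Concluding Remarks

In the i.i.d. sum model, the ranking of ISDM and MSIS depends on the origin of the loss and on the sampler used for the mean. When both methods are optimized, separate samples win again, with variance of order $m^{1/2}$ against $m^{5/6}$.

Our results concern asymptotic variances, with $n\to\infty$ before $m\to\infty$. The attaining designs use model constants such as $\mu_0$ and $\sigma_0$ for tuning. As in Li et al. (2024), the model is a benchmark in which the mean is available analytically, and we do not analyze tuning by pilot runs. The lower bounds do not cover state-dependent samplers or control variates outside (6). Two questions about Theorem 1 remain open: the constant in part (iv), and the factor $\sqrt{\ln m}$ between its bounds when $G_0$ is not sub-Gaussian.

## Appendix A: Lemmas for the i.i.d. Sum Model

The positive constants $c,C$ may change between occurrences. They depend only on $G_0$, $\beta$, and parameters declared fixed. All arguments apply equally along subsequences of $m$. We write $\|w\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, and $\widehat w(t)=\int w(y)e^{-ity}dy$.

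### A.1. Local Asymptotics

Let $\rho$ be the density of $Y$ at $\xi$ under $G_\star$, and let $g_\star(y)=e^{-\theta_\star y}I(y>0)$.

**Lemma 1.** *(i) For $\theta\in\{0,\theta_\star\}$, the density of the standardized sum under $G_\theta$ converges uniformly to the standard normal density. Also, $G_0([y,y+l])\le Cl^{1/q}$ for all $y$ and all $l\ge0$.*

*(ii) We have $\rho\sim(2\pi\sigma_\star^2m)^{-1/2}$ and*

$$hG=\rho^{-1}g_\star(Y-\xi)\,G_\star.\tag{7}$$

*For every fixed integrable $g$, $\rho^{-1}G_\star(g(Y-\xi))\to\int g$. In particular, $b\to1/\theta_\star$ and $G_\star(h^2L_\star^2)\sim\|g_\star\|_2^2/\rho\sim\kappa^2$.*

*(iii) If $A/\sqrt m\to\infty$, then*

$$\operatorname{Var}_{G_{1/A}}[(A+S)L_{1/A}]=(1+o(1))\frac{\sigma_0^4m^2}{2A^2}+O(m/A).$$

*Proof.* (i) Gnedenko's local limit theorem gives the uniform convergence for any law with finite positive variance that has a convolution power with bounded density (Petrov 1975, Chapter VII). By Fourier inversion, $G_0^{*q}$ has a bounded density $f_q$. This settles $\theta=0$ and gives $G_0([y,y+l])^q\le ql\sup f_q$.

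For $r>1$ close to 1, we have $Q_0(r\theta_\star)<\infty$, so $f_q(y)e^{\theta_\star y}\in L^r$. By the Hausdorff–Young inequality, a power of the twisted characteristic function is integrable. This settles $\theta=\theta_\star$.

(ii) Equation (7) follows from $f(\xi)=e^{mQ_0(\theta_\star)-\theta_\star\xi}\rho$. The other claims follow from (1), part (i), and dominated convergence.

(iii) Put $\theta=1/A$, $y=\sigma_0^2m\theta^2\to0$, and $\bar Q(\theta)=Q_0(\theta)-\mu_0\theta$. The mean is $A$, and the second moment is

$$e^{m[\bar Q(\theta)+\bar Q(-\theta)]}\Big[(A+m\bar Q'(-\theta))^2+m\bar Q''(-\theta)\Big].$$

By Taylor expansion, this equals

$$A^2e^y[(1-y)^2+y+O(y\theta)]=A^2[1+y^2/2+O(y^3+y\theta)].\qquad\square$$

### A.2. Near and Far Product Measures

Let $P$ be $G$ or $G_\star$, with marginal $P_0$ of variance $\sigma^2$. Put $\Delta(t)=1-|P_0(e^{itx})|^2$. Since $P_0$ is nonlattice, $\Delta(t)\ge ct^2$ on each fixed bounded interval. Also, $\Delta(t)/t^2\to\sigma^2$ as $t\to0$.

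Let $d_{\rm TV}$ denote the largest difference between the probabilities that two laws assign to a set. Given $\nu>0$, call a product probability measure $H$ *near* if $\sum_jd_{\rm TV}(H^{(j)},P_0)\le\nu m$, and *far* otherwise. We always take $\nu\le d_\star/4$, where $d_\star=d_{\rm TV}(G_0,G_\star^{(1)})>0$.

**Lemma 2.** *Fix $T>0$ and $\varepsilon\in(0,1/20]$. For every sufficiently small $\nu$, there is $c>0$ such that the following hold for large $m$.*

*(i) If $H$ is near, $V\subset\{1,\dots,m\}$, and $|t|\le T$, then*

$$\prod_{j\in V}|H^{(j)}(e^{itx})|\le\exp\{-\tfrac12\Delta(t)[(1-\varepsilon)|V|-\varepsilon m]\}.$$

*(ii) If $H$ is near and $w$ is a real Schwartz function with $\widehat w$ supported in $[-T/2,T/2]$, then*

$$H(w(Y)^2)\le(1+2\varepsilon)\|w\|_2^2\big/\sqrt{2\pi\sigma^2m}.$$

*(iii) For any family of at most $e^{cm}$ far measures, there is an event $E$, depending on at most $2m/3$ coordinates, such that $P(E^c)\le e^{-cm}$ and $H(E)\le e^{-cm}$ for each member $H$. The last bound still holds if any coordinates with $H^{(j)}=P_0$ are fixed at arbitrary values.*

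*Proof.* Write $d_j=d_{\rm TV}(H^{(j)},P_0)$.

(i) The quantity $1-|H^{(j)}(e^{itx})|^2$ is the integral of $1-\cos t(x-x')$ under $H^{(j)}\otimes H^{(j)}$. Restrict this integral to $|x-x'|\le M$, where the integrand lies in $[0,t^2M^2/2]$. Replacing $H^{(j)}$ by $P_0$ changes the restricted integral by at most $t^2M^2d_j$. For a large fixed $M$, the part discarded under $P_0\otimes P_0$ is at most $\varepsilon\Delta(t)$. Hence

$$1-|H^{(j)}(e^{itx})|^2\ge(1-\varepsilon-Cd_j)\Delta(t).$$

Take $\nu\le\varepsilon/C$ and use $1-y\le e^{-y}$.

(ii) The Fourier transform of $w^2$ is supported in $[-T,T]$ and bounded by $\|w\|_2^2$. By inversion and part (i),

$$H(w(Y)^2)\le\frac{\|w\|_2^2}{2\pi}\int_{-T}^Te^{-(1-2\varepsilon)m\Delta(t)/2}dt\sim\frac{\|w\|_2^2}{\sqrt{2\pi(1-2\varepsilon)\sigma^2m}}.$$

Finally, $(1-2\varepsilon)^{-1/2}<1+2\varepsilon$.

(iii) Take $c=\nu^2/40$, and choose a set $U$ of coordinates by fair coin tosses. By Hoeffding's inequality and a union bound, some choice has $|U|\le2m/3$ and $\sum_{j\in U}d_j\ge\nu m/3$ for every member.

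For each member, choose sets $B_j$ with $H^{(j)}(B_j)-P_0(B_j)=d_j$, taking $B_j=\emptyset$ when $d_j=0$. Consider the event

$$\sum_{j\in U}[I(x_j\in B_j)-P_0(B_j)]\le\nu m/6.$$

By Hoeffding's inequality, its $H$-probability and the $P$-probability of its complement are both at most $e^{-\nu^2m/18}$. Let $E$ be the intersection of these events. $\square$

## Appendix B: Proof of Theorem 1

### B.1. Upper Bounds

Suppose $\kappa=o(|A|)$. Let $H=\delta G_\star+(1-\delta)H'$, where $\delta=\kappa/|A|$ and $G\ll H'$. Put $v=\operatorname{Var}_{H'}[(A+S)\,dG/dH']$. The inequality $(x_1-x_2)^2/(y_1+y_2)\le x_1^2/y_1+x_2^2/y_2$ and Lemma 1(ii) give

$$\zeta^2\le\frac{G_\star(h^2L_\star^2)}{\delta}+\frac{A^2+v}{1-\delta}-(A-b)^2=(1+o(1))(2\kappa|A|+v).\tag{8}$$

Moreover, $L\le L_\star/\delta$ is bounded on $\{Y>\xi-1\}$, so the central limit theorem in Section 3 applies whenever $v<\infty$.

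For part (ii), take $A=\mu$ and $H'=G$, so that $v=\sigma_0^2m$. For part (iii), use (4) and Lemma 1(iii). This also gives the upper bound in part (iv) when $\ln K\le m^{5/6}$. For larger $K$, apply (8) and the following lemma with $\ell=\lfloor c\ln K\rfloor$ and $c$ small.

**Lemma 3.** *Fix $\gamma<1$, and let $\ell$ be an integer with $\sqrt m\le\ell\le m^\gamma$. There are $A=\Theta(m/\sqrt\ell)$ and a mixture $H'\gg G$ of $e^{O(\ell)}$ product measures for which $v=O(1)$.*

*Proof.* Round each $x_j-\mu_0$ independently at random to an adjacent integer $\tilde x_j$, so that $\mathbb E[\tilde x_j\mid x]=x_j-\mu_0$. Under $G$, the $\tilde x_j$ are i.i.d. and centered, with finite moments of all orders. Fix an integer $r\ge1/(1-\gamma)$. For a set $J$ of $\ell$ coordinates, put

$$\Psi_J=\ell^{-1/2}e_1(\tilde x_J)+\ell^{-r}e_{2r}(\tilde x_J),$$

where $e_k$ is the $k$th elementary symmetric polynomial.

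By Newton's identities, $\Psi_J$ is a polynomial of degree $2r$ in $\ell^{-1/2}e_1(\tilde x_J)$, with leading coefficient $1/(2r)!$. Its other coefficients are fixed polynomials in the quantities $\ell^{-k/2}\sum_{j\in J}\tilde x_j^k$, $2\le k\le2r$. Each of these is at most $(|\tilde x_J|^2/\ell)^{k/2}$ in absolute value. Hence $\mathbb E\Psi_J^4=O(1)$, and for a constant $C_1>0$ we have $\Psi_J\ge-C_1$ on the event

$$E_J=\{|\tilde x_J|^2\le(1+\mathbb E\tilde x_1^2)\ell\}.$$

Only $e^{O(\ell)}$ integer vectors satisfy this constraint. By moment bounds for i.i.d. sums, the probability of $E_J^c$ decays faster than every power of $m$.

The average of $m\Psi_J/\sqrt\ell$ over all $J$ is

$$\sum_j\tilde x_j+\frac{m}{\ell^{r+1/2}}\binom{\ell}{2r}\binom m{2r}^{-1}e_{2r}(\tilde x).$$

The monomials of $e_{2r}(\tilde x)$ are orthogonal, so the second term has $L^2$ norm $O(m(\ell/m)^r)=O(1)$. Averaging instead over $m^2$ independent uniformly chosen sets adds mean squared error $O(1/\ell)$. Fix sets $J_1,\dots,J_{m^2}$ that achieve this bound.

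Put $A=2C_1m/\sqrt\ell$ and

$$\omega(x)=\frac A2+\frac1{m^2}\sum_{i=1}^{m^2}\mathbb E\Big[\Big(\frac A2+\frac{m\Psi_{J_i}}{\sqrt\ell}\Big)1_{E_{J_i}}\Bigm|x\Big].$$

Each integrand is nonnegative, so $\omega\ge A/2$. By Hölder's inequality, deleting the indicators changes $\omega$ by $o(1)$ in $L^2(G)$. Conditional expectation is an $L^2$ contraction, so $G((\omega-A-S)^2)=O(1)$.

The measure $H'=\omega G/G(\omega)$ is a mixture of $G$ and the conditional laws of $x$ given the permitted values of the $\tilde x_{J_i}$. These are product measures, and there are $m^2e^{O(\ell)}=e^{O(\ell)}$ of them. Bounding the variance by the mean squared deviation from $G(\omega)=A+O(1)$ gives

$$v\le G(\omega)\,G\big((A+S-\omega)^2/\omega\big)=O(1).\qquad\square$$

### B.2. Variance Incurred in the Tail

Now let $H=\sum_k\alpha_kH_k$ and $A$ be arbitrary. Put

$$u=(h-A-S)L,\qquad\bar A=A-b,\qquad\bar u=u+\bar A,$$

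so that $\zeta^2=H(\bar u^2)$. Choose a set $B_0$ with $G_\star^{(1)}(B_0)-G_0(B_0)=d_\star$, and define

$$R=\Big\{\sum_{j=2}^m[I(x_j\in B_0)-G_0(B_0)]>d_\star m/2\Big\},\qquad\delta_R=H(R).$$

In this subsection, "near" refers to $P=G_\star$. By Hoeffding's inequality, $G(R)\le e^{-cm}$, and every near measure gives $R^c$ probability at most $e^{-cm}$.

**Lemma 4.** *Suppose $\ln K=o(m)$ and $\zeta\le e^{o(m)}$. Then $K\ge2$ for large $m$, and*

$$H(\bar u^21_R)\ge(2-o(1))\kappa|A|.$$

*Proof. Step 1: we show that $\delta_R\ge e^{-o(m)}$ and $|A|\le e^{o(m)}$.* By Lemma 1(i), $G_0$ has no atoms. Split a fixed bounded interval of positive $G_0$-mass into $K+3$ intervals of equal mass. By counting dimensions, there is a step function $g$ on these intervals, zero elsewhere, with $\max|g|=1$ and

$$G_0(g)=G_0(xg)=H_1^{(1)}(g)=\dots=H_K^{(1)}(g)=0.$$

The function $\Gamma(y)=G_0(g\,I(x>y))$ vanishes outside the fixed interval. It changes by at least $c/K$ across one subinterval, and it is Hölder continuous with exponent $1/q$ by Lemma 1(i). Hence $\int|\Gamma|\ge cK^{-q-1}$.

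Put $Y'=Y-x_1$ and $\phi=g(x_1)\,1_R\operatorname{sign}\Gamma(\xi-Y')$. Since $R$ does not depend on $x_1$, we have $H(\phi)=G((A+S)\phi)=0$. Therefore

$$\zeta\sqrt{\delta_R}\ge H(\bar u\phi)=G(h\phi)=\frac{G(|\Gamma(\xi-Y')|1_R)}{f(\xi)}\ge\frac c\rho\,G_\star(|\Gamma(\xi-Y')|1_R).$$

The last step changes measure and uses the bounded support of $\Gamma$. By the local limit theorem for $Y'$, the right side is at least $cK^{-q-1}-Ce^{-cm}$. Thus $\delta_R\ge e^{-o(m)}$, and in particular $G(R)=o(\delta_R)$.

Next,

$$H(u1_R)=G((h-A-S)1_R)=-\bar A\,G(R)+O(1).\tag{9}$$

So $\zeta\ge|H(\bar u1_R)|=|\bar A(\delta_R-G(R))+O(1)|$. This gives $|A|\le e^{o(m)}$, and hence $H(u^2)\le e^{o(m)}$.

*Step 2: the lower bound.* Fix $\varepsilon$ and a nonzero real Schwartz function $w$ with compactly supported Fourier transform. Take $E$ from Lemma 2(iii) for the far components, and now put $\phi=w(Y-\xi)1_E$. By Lemma 1(ii) and Step 1,

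$$H(u\phi1_R)=\langle g_\star,w\rangle+o(1).\tag{10}$$

The near components have total weight at most $(1+o(1))\delta_R$. The far components contribute $O(e^{-cm})=o(\rho\delta_R)$ to $H(\phi^2)$. Lemma 2(ii) therefore gives

$$H(\phi^2)\le(1+2\varepsilon+o(1))\|w\|_2^2\,\rho\,\delta_R.$$

Apply the Cauchy–Schwarz inequality to (10). Letting $m\to\infty$, and then $\varepsilon\to0$ and $w\to g_\star$ in $L^2$, yields $H(u^21_R)\ge(1-o(1))\kappa^2/\delta_R$. Together with (9), this gives

$$H(\bar u^21_R)\ge(1-o(1))\big(\kappa^2/\delta_R+\bar A^2\delta_R\big)-O(|\bar A|).$$

We have $\kappa^2/\delta_R+\bar A^2\delta_R\ge\max(2\kappa|\bar A|,\kappa^2)$. Since $\kappa\to\infty$ and $A-\bar A=O(1)$, the stated bound follows.

*Step 3: $K=1$ is impossible.* Choose $w$ with $\langle g_\star,w\rangle>0$. By (10), $H(\phi^2)\ge e^{-o(m)}$, so a sole component must be near. Then

$$G(|h-A-S|1_{R^c})=H(|u|1_{R^c})\le\sqrt{H(u^2)H(R^c)}\to0.$$

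But the left side is at least $G(|A+S|)-O(1)\ge\frac12G(|S|)-O(1)$, which tends to infinity. $\square$

### B.3. Variance Incurred in the Center

**Lemma 5.** *If $\zeta^2=o(m)$, $|A|\le m^{2/3}$, and $\Lambda A^2=o(m^2)$, then $|A|/\sqrt m\to\infty$ and*

$$H(\bar u^21_{R^c})\ge(1-o(1))\frac{\sigma_0^4m^2}{2A^2}.$$

*Proof. Step 1: $H$ is close to $(1+S/A)G$.* With $g=h-A-S$,

$$\zeta^2\ge G(|g|)^2-G(g)^2=4G(g^+)G(g^-).$$

If $|A|=O(\sqrt m)$ along a subsequence, the central limit theorem makes both factors at least $c\sqrt m$. This contradicts $\zeta^2=o(m)$, so $|A|/\sqrt m\to\infty$.

Let $\bar x$ be $x-\mu_0$ clipped to $[-M,M]$ and then centered under $G_0$. Take $M=C\ln m$, with $C$ so large that $G_0((x-\mu_0-\bar x)^2)\le1/m$. Define

$$\bar\sigma^2=G_0(\bar x^2),\qquad Z=\frac{\sum_j\bar x_j}{\bar\sigma\sqrt m},\qquad\tau=\frac{\bar\sigma\sqrt m}{A}.$$

Then $\bar\sigma\to\sigma_0$, $\tau\to0$, $\tau^2\ge cm^{-1/3}$, and $1/|A|=o(\tau^2)$. We have $\bar uH=hG-(A+S)G+(A-b)H$ and $G(|S-\sum_j\bar x_j|)\le1$. It follows that

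$$\big\|A^{-1}\bar uH-[H-(1+\tau Z)G]\big\|=O(1/|A|)=o(\tau^2).\tag{11}$$

Since $\zeta/|A|=o(|\tau|)$, this gives $\|H-G\|\to0$.

If a set $D$ has $G(D)\le1/m$, then $G(|1+\tau Z|1_D)=o(\tau^2)$. In that case (11) gives $H(D)\le o(|\tau|)\sqrt{H(D)}+o(\tau^2)$. Thus

$$G(D)\le1/m\quad\Longrightarrow\quad H(D)=o(\tau^2).\tag{12}$$

*Step 2: components with reduced variance have little weight.* Fix $\varepsilon>0$ and put $z=\varepsilon m\tau^2\ge cm^{2/3}$. Call $H_k$ *deficient* if

$$\sum_j\operatorname{Var}_{H_k^{(j)}}[\bar x]<m\bar\sigma^2-2z.$$

Write $d=(d_1,\dots,d_m)$ with $d_j=H_k^{(j)}(\bar x)$. A deficient component has either $\sum_jH_k^{(j)}(\bar x^2)<m\bar\sigma^2-z$ or $|d|^2>z$. By Hoeffding's inequality, it gives probability at least $1/2$ to the corresponding event

$$D_0=\Big\{\sum_j\bar x_j^2<m\bar\sigma^2-z/2\Big\}\quad\text{or}\quad D_k=\Big\{\sum_jd_j\bar x_j>|d|^2/2\Big\}.$$

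The event $D_0$ is the same for all components, and $G(D_0)\le\exp(-cz^2/(mM^4))=o(1/m)$.

Since $\bar x$ is centered and $|\bar x|\le|x-\mu_0|+1$, we have $G_0(e^{y\bar x})\le e^{Cy^2}$ for $|y|\le c$. If $G_0$ is sub-Gaussian, this holds for all real $y$. Let $\lambda$ be a small constant in the sub-Gaussian case, and a small constant divided by $\ln m$ otherwise. As $|d_j|\le2M$, Chernoff's bound gives, whenever $|d|^2>z$,

$$G(D_k)\le e^{-\lambda|d|^2/2+C\lambda^2|d|^2}\le e^{-\lambda z/4}.$$

The hypothesis $\Lambda A^2=o(m^2)$ says that $\ln K=o(\lambda z)$. So the union of all these events has $G$-probability at most $1/m$. By (12), the deficient components have total weight $o(\tau^2)$.

*Step 3: comparing characteristic functions.* Fix $s>0$. The inequality $1-\cos y\ge y^2/2-y^4/24$, applied to the difference of two independent copies of $\bar x$, gives

$$1-\big|H_k^{(j)}(e^{is\bar x/(\bar\sigma\sqrt m)})\big|^2\ge\frac{s^2}{m\bar\sigma^2}\operatorname{Var}_{H_k^{(j)}}[\bar x]\,\big(1-O(M^2/m)\big).$$

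Multiplying over $j$ shows that each nondeficient component satisfies $|H_k(e^{isZ})|\le e^{-s^2/2}+C\varepsilon\tau^2+o(\tau^2)$, with $C$ independent of $\varepsilon$. By Step 2, and because $\varepsilon$ is arbitrary,

$$|H(e^{isZ})|\le e^{-s^2/2}+o(\tau^2).\tag{13}$$

Under $G$, the third absolute moment of $\bar x$ is bounded. Taylor expansion therefore gives $G(e^{isZ})=e^{-s^2/2}+O(m^{-1/2})$ and $G(Ze^{isZ})=ise^{-s^2/2}+O(m^{-1/2})$. Hence

$$G\big((1+\tau Z)\cos s(Z-\tau)\big)=e^{-s^2/2}\big(1+s^2\tau^2/2\big)+o(\tau^2).\tag{14}$$

Put $\phi=e^{-s^2/2}-\cos s(Z-\tau)$. By (13) and (14), the integral of $\phi$ against $H-(1+\tau Z)G$ is at least $(\frac12-o(1))s^2e^{-s^2/2}\tau^2$. By (12), removing $R$ changes this integral by $o(\tau^2)$. So (11) gives

$$A^{-1}H(\bar u\phi1_{R^c})\ge(\tfrac12-o(1))s^2e^{-s^2/2}\tau^2.$$

Since $\|H-G\|\to0$ and $Z$ is asymptotically standard normal under $G$, we have $H(\phi^2)\to(1-e^{-s^2})^2/2$. The Cauchy–Schwarz inequality now yields

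$$H(\bar u^21_{R^c})\ge(1-o(1))\frac{A^2\tau^4}{2}\cdot\frac{s^4e^{-s^2}}{(1-e^{-s^2})^2}.$$

The last factor tends to 1 as $s\to0$, and $A^2\tau^4\sim\sigma_0^4m^2/A^2$. $\square$

### B.4. Lower Bounds

*Part (i).* If the claim failed, some subsequence would have $K=1$ and $\zeta\le e^{o(m)}$. This contradicts Lemma 4.

*Part (ii).* By Appendix B.1, it suffices to consider mixtures with $\zeta^2=O(m^{5/4})$. Apply Lemma 4 with $A=\mu$.

*Part (iii).* It suffices to consider $\zeta^2=O(m^{5/6})$. Lemma 4 then gives $|A|=O(m^{7/12})$, so Lemma 5 applies. The two lemmas concern disjoint regions. Adding them shows that $\zeta^2$ is at least $1-o(1)$ times (5), and the minimum of (5) is the right side of (3).

*Part (iv).* Suppose $\zeta^2=o(\min\{m^{5/6},m^{5/4}/\sqrt\Lambda\})$ along a subsequence. Lemma 4 gives $|A|=o(m^{7/12})$ and $\Lambda A^2=o(m^2)$. Lemma 5 then gives $\zeta^2/m^{5/6}\to\infty$, a contradiction. $\square$

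## Appendix C: Proof of Theorem 2

### C.1. Signed Combinations of Product Measures

The coefficients in (6) may be huge and nearly cancel. We therefore need a bound that involves only the total variation of their combination.

**Lemma 6.** *Fix $P,T,\varepsilon,\nu$ as in Lemma 2. There is $c>0$ such that the following holds for large $m$. For any $N\le cm$ product probability measures, there is an event $E$ with $P(E^c)\le e^{-cm}$, with probability at most $e^{-cm}$ under each far member, and with*

$$|F(e^{itY}1_E)|\le e^{14N-cmt^2}\|F\|\tag{15}$$

*for every $F$ in their span and every $|t|\le T$.*

*Proof.* Call the measures $H_1,\dots,H_N$. Split the coordinates into $12N$ blocks, each of size at most $m/(6N)$. Let $\Pi_{k,i}$ be the operator on signed measures that integrates out block $i$ and replaces it with an independent draw from the marginal of $H_k$ on that block. These operators are contractions in total variation, and operators on different blocks commute. Also, $(\mathrm{Id}-\Pi_{k,i})H_k=0$.

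Expand $F$ by passing through the blocks in order, with a counter $k$ that starts at 1. At block $i$, write

$$\mathrm{Id}=\Pi_{k,i}+(\mathrm{Id}-\Pi_{k,i}),$$

and increase $k$ by one in the branch that takes the second term. Stop a branch once it has taken the second term $N$ times. A stopped branch annihilates every $H_k$, so it annihilates $F$.

Each remaining branch is determined by the set $J$ of blocks where the second term was taken. Thus

$$F=\sum_{|J|<N}F_J\otimes H^J,\qquad\|F_J\|\le2^{|J|}\|F\|.$$

Here $F_J$ is a signed measure on the blocks in $J$. The factor $H^J$ is a product probability measure on the other coordinates, and it does not depend on $F$.

Complete each $H^J$ by placing $P_0$ on the missing coordinates. Apply Lemma 2(iii) to the far measures among these and the $H_k$. There are at most $2^{12N}+N$ of them, which is permitted when $c$ is small.

If the completion of $H^J$ is far, its term contributes at most $e^{-cm}\|F_J\|$ to the left side of (15). If it is near, at least $m/6$ coordinates lie outside the blocks of $J$ and do not affect $E$. Integrating these first and using Lemma 2(i) bounds the contribution by $e^{-m\Delta(t)/20}\|F_J\|$.

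After reducing $c$, both bounds are at most $e^{-cmt^2}\|F_J\|$. Finally, $\sum_J2^{|J|}\le3^{12N}\le e^{14N}$. $\square$

For the lower bounds we may assume $\zeta\le\sqrt m$. Centering the functions in (6) gives $\psi G=\sum_k\bar u_kH_k+F$, with $F$ in the span of $G,H_1,\dots,H_K$. By the Cauchy–Schwarz inequality, $\sum_kH_k(\bar u_k^2)^{1/2}\le\zeta$. Hence $\|F\|\le G(|\psi|)+\zeta=O(\sqrt m)$, and every bounded $\phi$ satisfies

$$|G(\psi\phi)|\le\zeta\max_kH_k(\phi^2)^{1/2}+|F(\phi)|.\tag{16}$$

The same holds for $\psi'$, since Lemma 1(i) gives $\mu'=\mu+o(\sqrt m)$ and $f(\mu')\sim(2\pi\sigma_0^2m)^{-1/2}$.

### C.2. Part (i): The Mean

For the upper bound, take $u_1=hL_\star$ under $G_\star$ and $u_2=-(m+S)L_{1/m}$ under $G_{1/m}$, with $\delta_2=1/\kappa$. Lemma 1 gives $\zeta^2=(1+o(1))\kappa^2+O(\kappa)$.

For the lower bound, fix a nonzero real Schwartz function $w$ whose Fourier transform has compact support avoiding 0. Apply Lemma 6 with $P=G_\star$ to $G,H_1,\dots,H_K$, and put $\phi=w(Y-\xi)1_E$.

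The measure $G$ is far, so $G(S\phi)\to0$. By Lemma 1(ii), $G(h\phi)\to\langle g_\star,w\rangle$. Since $K=o(m)$, Fourier inversion and (15) give $F(\phi)\to0$. Lemma 2(ii) and the bound for far members give

$$\max_kH_k(\phi^2)\le(1+2\varepsilon+o(1))\rho\|w\|_2^2.$$

Thus (16) implies

$$\liminf\rho\zeta^2\ge\frac{\langle g_\star,w\rangle^2}{(1+2\varepsilon)\|w\|_2^2}.$$

Such functions $w$ are dense in $L^2(\mathbb R)$. Let $w\to g_\star$ and $\varepsilon\to0$, and use $\|g_\star\|_2^2/\rho\sim\kappa^2$. $\square$

### C.3. Part (ii): The Median

*Lower bound.* Fix a real even Schwartz function $w_0$ with $w_0(0)=1$ and Fourier transform supported in $\{1\le|t|\le2\}$. Put $w=-w_0'$, so that $\int_0^\infty w=1$. Let $t_0=C_2\sqrt{K/m}$ for a large constant $C_2$, and take $K\le cm$ with $c$ small enough that $t_0\le1$.

Apply Lemma 6 with $P=G$ and $T=4$ to $G,G_\star,H_1,\dots,H_K$, so that $N\le2K$. Put $\phi=w(t_0(Y-\mu'))1_E$. The measure $G_\star$ is far, so (7) gives $G(h\phi)\to0$. Lemma 1(i) then gives, uniformly in $K$,

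$$-t_0G(\psi'\phi)=\int_0^\infty w(y)\exp\Big(-\frac{y^2}{2\sigma_0^2C_2^2K}\Big)dy+o(1).$$

For large $C_2$ and $m$, this is at least $1/2$. By Fourier inversion and (15),

$$t_0|F(\phi)|\le C\,C_2\sqrt K\,e^{(28-cC_2^2)K},$$

where $c$ and $C$ do not depend on $C_2$. For large $C_2$, this is at most $1/4$.

Lemma 2(ii) and the bound for far members give $\max_kH_k(\phi^2)=O(K^{-1/2})$. Substituting in (16) yields $\zeta\ge cK^{1/4}/t_0$, that is, $\zeta^2\ge cm/\sqrt K$.

*Upper bound.* Let $s=c_1\sqrt{K/m}$ for a small constant $c_1$, and let $g(y)=I(0<y<K\sqrt m)$. Let $g_s$ be the projection of $g$ onto frequencies in $[-s,s]$. Since $|\widehat g(t)|\le\min(K\sqrt m,2/|t|)$, we have

$$\|g-g_s\|_2^2=O(1/s),\qquad\int|\widehat g_s|=O(K^{3/2}).$$

The bound $\sup f=O(m^{-1/2})$ and Chebyshev's inequality give

$$G\big([I(Y>\mu')-g_s(Y-\mu')]^2\big)=O(K^{-1/2}).\tag{17}$$

The map $z\mapsto e^{zS}$ is analytic from the strip $|\operatorname{Re}z|<s$ into $L^2(G)$, with norm at most $e^{Cms^2}=e^{Cc_1^2K}$. The variable $\tan(\pi z/(4s))$ maps this strip conformally onto the unit disc. It sends real points to real points, and it sends the segment $[-is,is]$ into the disc of radius $2/3$.

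Expand in this variable and keep $K-1$ Taylor terms. By Cauchy's estimates, the error on the segment is at most $3(2/3)^{K-1}e^{Cc_1^2K}$, which is $O(e^{-cK})$ for small $c_1$. The retained coefficients are limits of finite differences at $K-1$ real points, one of which is 0. So there are real $\theta_1=0,\theta_2,\dots,\theta_{K-1}$ such that every $e^{itS}$ with $|t|\le s$ lies within $O(e^{-cK})$ of the span of the densities $dG_{\theta_k}/dG$ in $L^2(G)$.

Integrate against $\widehat g_s$, take real parts, and use (17). This produces a signed measure $F$ in the span of the $G_{\theta_k}$ with

$$G\big([I(Y>\mu')-dF/dG]^2\big)=O(K^{-1/2}).$$

Use the $K$ samplers $G_\star,G_{\theta_1},\dots,G_{\theta_{K-1}}$, giving at least a third of the sample to each of the first two. Assign them the functions $hL_\star$ and $-[I(Y>\mu')-dF/dG]/f(\mu')$, and assign zero to the rest. This design satisfies (6) for $\psi'$. It is the twisted quantile estimator minus the sample median, corrected by a control variate. Its variance is $O(\kappa^2+m/\sqrt K)=O(m/\sqrt K)$. $\square$
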